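# Individual Causal Inference Under Arbitrary Selection on Latent Types and Past Shocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Short-panel methods allow treatment to depend on unobserved individual characteristics and on pretreatment outcomes together only by restricting the selection rule. We show that multiple outcomes remove the need for this restriction. In a nonlinear factor model with unknown loading functions and unknown shock distributions, two outcomes in each of two periods identify an entirely unspecified rule for selection on the latent type and on all pretreatment shocks. We characterise the identified set for the individual treatment effects, which is a single point under overlap and a verifiable relevance condition. Types may be multidimensional, with two groups of outcomes in place of two outcomes. No instrument, negative control or monotonicity is needed. The pretreatment shocks need one thin tail, which is automatic for nonnegative outcomes. The result extends to repeated treatments with unrestricted feedback, and yields confidence sets that are valid in finite samples and shrink to the truth. It fails with exponential tails, with three treatment arms, and with a single pretreatment outcome.

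## 1 Introduction

Policy evaluation with panel data usually follows one of two strategies. The first lets treatment depend on permanent unobserved characteristics but not on transitory shocks. The second lets it depend on past outcomes but on no unobserved confounder. Researchers generally have to choose between them (Angrist and Pischke, 2009, ch. 5). Yet workers enter training both because of who they are and because their earnings have just fallen (Ashenfelter and Card, 1985). Outside special cases, such selection violates parallel trends (Ghanem et al., 2022).

Tian (2021) shows that several related outcomes can substitute for a long history. He gives both potential outcomes a factor structure and estimates individual treatment effects from as little as one pretreatment period. His method belongs to the first strategy, because shocks in every period must be mean independent of the treatment. In his application, this rules out taking up health insurance in response to a recent spell of illness.

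Both kinds of selection can be accommodated when the pretreatment history is long (Arkhangelsky and Hirshberg, 2023; Zhang, 2026). In short panels, nonparametric results rely on a negative control, that is, an informative variable that is independent of treatment given the latent type (Miao et al., 2018; Deaner, 2023; Ishimaru, 2026). No such variable need exist when people know their own histories. Every earlier outcome may affect the decision, and every later outcome may be affected by it.

The main contribution of this paper is to identify individual treatment effects in that situation. Posttreatment outcomes reveal the latent types within each treatment arm, but under labels specific to the arm. Pretreatment outcomes reveal the measurement model of the pooled population, but not how selection divides it. What is missing is the matching between treated and untreated types. We prove that, when the treatment is binary, the pooled model determines this matching up to relabellings that are symmetries of a single arm.

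The result has several features. First, it covers every selection rule, including deterministic ones, and the rule itself is identified. Second, the loading functions may change arbitrarily over time and with treatment. Third, completeness is proved rather than assumed. Fourth, the argument can be iterated to handle repeated treatments with feedback, where effect heterogeneity is a known obstacle to identification (Chamberlain, 2022; Bonhomme, 2025). The price is that shocks must be additive and independent of the type, and that treated outcomes must also be informative about the type.

Section 2 develops the theory and discusses related methods. Section 3 gives counterexamples that mark its limits. Section 4 concludes. All proofs are in the appendix.

## 2 Theory

### 2.1 Set Up

We observe $N$ independent draws of $(X,D,Y)$. Here $X$ is a vector of pretreatment outcomes, $D\in\{0,1\}$ is the treatment with $0<\Pr(D=1)<1$, and $Y=Y^D$ is a vector of posttreatment outcomes. Everything may be conditioned on observed covariates. The model is

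$$X=h(\mu)+\eta,\qquad Y^d=g^d(\mu)+\varepsilon^d,\quad d\in\{0,1\}, \tag{1}$$

where $\mu$ is a vector of unobserved characteristics of unknown dimension. Each of $X$ and $Y$ is divided into two known blocks of coordinates.

**Assumption 1.** The functions $h,g^0,g^1$ are bounded and Borel. Each block of each function is one-to-one on a set of probability one.

**Assumption 2.**

1. Each of $\eta,\varepsilon^0,\varepsilon^1$ has mean zero, and its two blocks are independent.
2. $\eta$ is independent of $\mu$.
3. $\varepsilon^d$ is independent of $(\mu,\eta,D)$ for $d=0,1$.

**Assumption 3.** In at least one block of $\eta$, every coordinate $\eta_k$ has a thin tail: for some sign $s_k\in\{-1,1\}$, $\mathbb E\exp(ts_k\eta_k)<\infty$ for all $t>0$.

**Remark 1.** Nothing restricts the dependence of $D$ on $(\mu,\eta)$. People may select on their expected gains and on every past shock. They may not foresee future shocks.

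**Remark 2.** If $\mu$ is scalar, each block can be a single outcome. A block can also be a group of outcomes or a whole period, and shocks within a block may be arbitrarily dependent. In a linear factor model with bounded $\mu$, Assumption 1 holds when each block of loadings has full column rank. Assumption 3 holds for Gaussian shocks. It also holds whenever the outcomes in one block are bounded below, as earnings and medical charges are, however heavy their upper tails.

Since $h$ is one-to-one, we label each person by her expected pretreatment outcomes $U=h(\mu)$, and call $U$ her *type*. We regard $g^d$ as a function of $U$. The individual treatment effect is

$$\tau(u)=\mathbb E(Y^1-Y^0\mid U=u)=g^1(u)-g^0(u).$$

A *structure* consists of $g^0,g^1$ and a law for $(U,\eta,\varepsilon^0,\varepsilon^1,D)$ satisfying Assumptions 1 and 2. An object is *identified* if it takes the same value in all structures that generate the observed law of $(X,D,Y)$.

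We call the subpopulation $\{D=d\}$ *arm $d$*, and use three further terms.

- *Overlap* means that $0<\Pr(D=1\mid U)<1$ almost surely. It does not restrict $\Pr(D=1\mid U,X)$ to lie strictly between zero and one.
- $X$ is *relevant* in arm $d$ if the map from $u$ to the law of $X$ given $U=u,\ D=d$ is one-to-one on a set of probability one in that arm.
- A *symmetry* of arm $d$ is a Borel map $\sigma$, one-to-one on a set of probability one in that arm, such that $(\sigma(U),X)$ and $(U,X)$ have the same law given $D=d$.

### 2.2 Identification

**Theorem 1.** Suppose that Assumptions 1–3 hold.

(i) The law of $(U,X,D)$ is identified. In particular, so is the selection rule $\Pr(D=1\mid U,X)$.

(ii) A pair $(\tilde g^0,\tilde g^1)$ satisfying Assumption 1 belongs to the identified set if and only if, for each $d$, there is a symmetry $\sigma_d$ of arm $d$ with $\tilde g^d(\sigma_d(U))=g^d(U)$ almost surely in that arm.

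(iii) If $X$ is relevant in arm $d$, then $g^d$ is identified almost everywhere in that arm. Under overlap and relevance in both arms, the function $\tau$ and the joint law of $(\tau(U),U,X,D,Y)$ are identified.

Part (iii) gives the average effect, the effect on the treated and the distribution of individual effects. It also gives the conditional distribution of each person's effect given her own record. Competing structures are not required to satisfy Assumption 3, overlap or relevance. By part (i), overlap and relevance are properties of an identified law.

**Remark 3.** Relevance fails only if selection exactly offsets the difference between two types. For example, let $\eta\sim N(0,\Sigma)$ with $\Sigma$ nonsingular, and let

$$D=1\{a(U)+b'X\ge \xi\},$$

where $a$ is any real function and $\xi$ is independent of $(U,\eta)$ with any distribution function $H$. Take $b\ne0$. Overlap holds because $b'X$ has full support for every type. If types $u$ and $v$ have the same law of $X$ in arm 1, then for some $c>0$ and almost all $x$,

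$$e^{x'\Sigma^{-1}(u-v)}H(a(u)+b'x)=c\,H(a(v)+b'x).$$

Both values of $H$ exceed $1/2$ on a half-space, so $x'\Sigma^{-1}(u-v)$ is bounded there and $u=v$. Arm 0 is treated in the same way. Thus every such rule satisfies the conditions of part (iii).

The proof has two stages. The first is a consequence of the deconvolution theorem of Gassiat et al. (2022). Write $V=g^D(U)$.

**Lemma 1.** Under Assumptions 1 and 2, the laws of $(U,X)$, $(V,X,D)$, $\varepsilon^0$ and $\varepsilon^1$ are identified. Moreover, if $\psi$ is bounded and $\mathbb E[\psi(U)\mid X]=0$, then $\psi(U)=0$ almost surely.

The second stage links $V$ to $U$. It does not use additivity. Let $F_u$ be the law of $X$ given $U=u$. Let $\theta$ be a one-to-one Borel map from the type space into $\mathbb R^q$, and write $v\prec u$ if $\theta(v)$ is lexicographically smaller than $\theta(u)$.

**Theorem 2 (matching).** Let $U,\tilde U$ take values in a common standard Borel space, let $X$ be a random vector, and let $D$ be binary. Suppose that:

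- (M1) $(\tilde U,X)$ and $(U,X)$ have the same law.
- (M2) Almost surely, $\tilde U$ is a Borel function of $(U,D)$, and $U$ is a Borel function of $(\tilde U,D)$.
- (M3) If $\psi$ is bounded and $\mathbb E[\psi(U)\mid X]=0$, then $\psi(U)=0$ almost surely.
- (M4) If $v\prec u$ and $w\prec u$, there is no constant $c$ with $F_u\le c(F_v+F_w)$.

Then $(\tilde U,X,D)$ and $(U,X,D)$ have the same law.

The idea is as follows. Make two copies of the type space, one for the true labels and one for the competing labels. Join the two labels of each person by an edge. With two arms, each vertex has at most two edges, so the graph consists of paths and cycles. Remove the types on which the two selection rules agree. Condition (M4) then rules out local maxima along the paths, so every component contains a label that occurs exactly once. Completeness, on the other hand, forces both copies of each label into the same component. Hence nothing can remain.

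Alternating paths and first-return maps are classical devices, from König's proof of the Schröder–Bernstein theorem and from Kakutani's work in ergodic theory. Iterating two monotone maps has been used for identification with binary instruments by Torgovitsky (2015) and D'Haultfœuille and Février (2015). We have no instrument, and the maps in Theorem 2 need be neither monotone nor continuous.

When types are ordered, monotonicity can replace both the tail condition and relevance.

**Proposition 1.** Consider only structures in which, on a set of probability one, the first coordinate $U_1$ determines $U$, and the first coordinates of $g^0(U)$ and $g^1(U)$ are strictly increasing in $U_1$. Within this class, the law of $(U,X,D)$ is identified, and each $g^d$ is identified almost everywhere in arm $d$.

**Remark 4 (state dependence).** Suppose that $Y^d=\Psi^dX+g^d(U)+\varepsilon^d$ for an unknown matrix $\Psi^d$. Then $\mathbb E(Y\mid X,D=d)-\Psi^dX$ is bounded. So $\Psi^d$ is identified provided that no nonzero linear combination of $X$ is bounded in arm $d$. Theorem 1 then applies to $Y-\Psi^DX$. This covers the model with both fixed effects and lagged dependent variables.

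**Remark 5 (further outcomes).** Let $W=W^D$ be another outcome, with no model imposed on it, and let $\varepsilon^d$ be independent of $(U,\eta,D,W^d)$. The proof of Lemma 1 also identifies the law of $(V,X,D,W)$. Under relevance, the law of $(U,X,D,W)$ is therefore identified. Effects on $W$ follow by ordinary adjustment if $W^d$ is independent of $D$ given $(U,X)$ and $0<\Pr(D=1\mid U,X)<1$.

**Remark 6 (counts).** Suppose instead that, given the type and the past, the outcomes are independent Poisson counts with bounded means $U$ and $g^d(U)$, where $g^d$ is one-to-one. The identity $\mathbb E[\prod_k(1+s_k)^{X_k}\mid U]=e^{s'U}$ and its analogue for $Y$ identify the laws of $(U,X)$ and $(V,X,D)$, and give (M3). Condition (M4) holds with $\theta(u)=u$: integrate $\exp(t\sum_k2^{-k}x_k)$ and let $t\to\infty$. So Theorem 1 also holds within this model.

### 2.3 Repeated Treatments

Now let a binary treatment $D_t$ be chosen in each period $t=1,\dots,T$, and write $D^t=(D_1,\dots,D_t)$. Let $Y_0=X$ and

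$$Y_t=g_t^{D^t}(U)+\varepsilon_t^{D^t}.$$

For each path $d\in\{0,1\}^t$, suppose that $g_t^d$ satisfies Assumption 1. Suppose also that $\varepsilon_t^d$ has mean zero and independent blocks, and is independent of $(U,Y_0,\dots,Y_{t-1},D^t)$. Each decision may depend in any way on the type and on the entire past.

**Proposition 2.** Suppose that the shocks in periods $0,\dots,T-1$ satisfy Assumption 3 and that every treatment path has positive probability given $U$. Suppose that $Y_{t-1}$ is relevant in each subpopulation $\{D^t=d\}$. Then every $g_t^d$ is identified, and hence so is the individual effect of any treatment path relative to any other.

### 2.4 Related Methods

#### 2.4.1 Instrumenting with other outcomes

Tian (2021) regresses a posttreatment outcome on pretreatment outcomes within each arm, using the remaining outcomes as instruments. To see the effect of selection on shocks, let every outcome equal a scalar $\mu$ plus an independent shock, so that the treatment has no effect, and let $D=1\{\eta_1<0\}$. Regress $Y_1$ on $X_1$ with $Y_2$ as the instrument. The slope is one in both arms, and the estimated effect converges to $\mathbb E(\eta_1\mid D=0)-\mathbb E(\eta_1\mid D=1)>0$ for everybody. On the other hand, his model needs only moment restrictions on the shocks and allows unbounded $\mu$, so the two models are not nested.

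Quasi-differencing with lagged instruments can allow selection on past shocks (Holtz-Eakin et al., 1988; Gibbons et al., 2005). It requires linearity in the latent type and a rank condition on the instruments.

#### 2.4.2 Proxy methods

The closest work is Deaner (2023). He recovers the latent type within each arm and aligns the labels through a proxy that is independent of treatment given the type. Without that proxy he obtains partial identification under rank invariance, with point identification in some cases. Guo et al. (2026) also align labels through a common reference distribution, while Zhou et al. (2024) order finitely many types within each arm.

Ishimaru (2026) allows selection on the outcome of one reference period, but requires the earlier outcomes to be independent of treatment given the type. In return, he allows nonseparable shocks and needs no model of treated outcomes for the effect on the treated.

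Saha et al. (2026) let all proxies affect the treatment when the confounder takes finitely many values. Their baseline result recovers a parametrised selection rule from the regression of treatment on the proxies. An unrestricted rule cannot be recovered in this way, since that regression reveals only its average over types. To our knowledge, Theorem 1 is the first result to identify an unrestricted rule, or effects under such a rule, for multidimensional types in a panel of fixed length.

#### 2.4.3 Long panels

Arkhangelsky and Hirshberg (2023) and Zhang (2026) allow selection on both types and past outcomes. They use a growing pretreatment history to remove uncertainty about each person's type, and obtain asymptotically normal estimators. Here that uncertainty never vanishes.

### 2.5 Estimation and Inference

Fix a constant $M$, and represent a structure by the law $\Pi$ of $(U,g^0(U),g^1(U),\eta,\varepsilon^0,\varepsilon^1,D)$. Let $\Theta$ contain the laws satisfying Assumptions 1 and 2 and the following bounds:

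- The three signals $U,g^0(U),g^1(U)$ have norm at most $M$.
- Each shock has second moment at most $M$.
- Each of the six signal blocks is an $M$-Lipschitz function of each of the others.

The class $\Theta$ places no restriction on the selection rule. Let $P_\Pi$ be the implied law of $(X,D,Y)$, and let $\hat P$ be the empirical law. Define

$$\rho(P,P')^2=\int|\varphi_P(s)-\varphi_{P'}(s)|^2\,\gamma(ds),$$

where $\varphi$ denotes a characteristic function and $\gamma$ is the standard normal law. Let $\hat\Pi$ minimise $\rho(P_\Pi,\hat P)$ over $\Theta$, and set

$$\hat\Theta=\{\Pi\in\Theta:\rho(P_\Pi,\hat P)\le(\alpha N)^{-1/2}\}.$$

Write $Q_\Pi$ for the law of $(\tau(U),U,X,D,Y)$, and $d_{BL}$ for the bounded Lipschitz metric.

**Proposition 3.** Let the true structure be $\Pi_0\in\Theta$.

(i) $\Pr(\Pi_0\in\hat\Theta)\ge1-\alpha$ for every $N$.

(ii) If $\Pi_0$ satisfies Assumption 3, overlap and relevance in both arms, then

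$$\sup_{\Pi\in\hat\Theta\cup\{\hat\Pi\}}d_{BL}(Q_\Pi,Q_{\Pi_0})\xrightarrow{p}0 .$$

Projecting $\hat\Theta$ gives simultaneous confidence sets for the average effect, the effect on the treated and the distribution of individual effects. Under the conditions in (ii), all of them shrink to the truth.

## 3 Limits of Identification

**Proposition 4.** In each case below, two structures generate the same observed law but have different average effects. Both satisfy overlap, relevance, and all of Assumptions 1–3 apart from the stated change.

(i) There are two pretreatment outcomes, and their shocks have any given mean-zero densities with Lipschitz logarithms.

(ii) The treatment takes three values.

(iii) The function $g^1$ is constant. Here the effects on the treated also differ.

(iv) There is only one pretreatment outcome.

In (i), (ii) and (iv), the treatment has no effect on anybody in one of the two structures.

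Case (i) covers Laplace and logistic shocks. A log-concave density on the line has either a thin tail or a Lipschitz logarithm. So, with two pretreatment outcomes and log-concave shocks, Assumption 3 is necessary as well as sufficient for Theorem 1 to hold for all types and selection rules.

Case (ii) shows that Theorem 1 depends on there being only two arms. Case (iii) shows that the outcomes of the treated are needed to identify their own counterfactuals, which is not so in difference-in-differences. Case (iv) shows that multiple outcomes are essential.

## 4 Conclusion

With multiple outcomes and a binary treatment, a researcher need not choose between selection on latent types and selection on past outcomes. Two periods identify the selection rule and, under overlap and relevance, the individual treatment effects.

Several questions remain. First, Proposition 3 gives no rate of convergence. The problem involves deconvolution, so rates may be slow, and efficient computation also needs study. Second, Theorem 2 applies to any measurement model satisfying its conditions, so nonseparable models are a natural next case. Third, it would be useful to know which restrictions on selection restore identification with more than two arms.

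## Appendix A: Proofs

We use without comment the Lusin–Souslin theorem: a one-to-one Borel map between standard Borel spaces has a Borel image and a Borel inverse.

### Proof of Lemma 1

We use the following case of Theorem 1 in Gassiat et al. (2022). Let $S=(S_1,S_2)$ be a bounded random vector, and let $e=(e_1,e_2)$ be independent of $S$ with independent blocks. Call $S$ *admissible* if there is no complex vector $z$ such that $\mathbb E\exp(iz'S_1+iw'S_2)=0$ for all complex $w$, and the same holds with the blocks exchanged. Among pairs with admissible $S$, the law of $S+e$ determines the laws of $S$ and $e$ up to translation. Requiring $\mathbb Ee=0$ removes the translation.

If each block of $S$ is a function of the other, then $S$ is admissible. Indeed, vanishing for all real $w$ would give $\mathbb E(e^{iz'S_1}\mid S_2)=0$, whereas this conditional expectation equals $e^{iz'S_1}\neq0$.

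Applying the result to $X=U+\eta$ identifies the laws of $U$ and $\eta$, and hence that of $(U,X)$. Applying it to $Y$ in arm $d$ identifies the law of $\varepsilon^d$. For any bounded Borel $b$,

$$\mathbb E[b(X)e^{is'Y}\mid D=d]=\mathbb E[b(X)e^{is'V}\mid D=d]\;\mathbb Ee^{is'\varepsilon^d}.$$

The last factor is nonzero near $s=0$. The first factor on the right is entire in $s$, because $V$ is bounded, so it is identified for all $s$. This identifies the law of $(V,X,D)$.

Finally, $\mathbb E[\psi(U)\mid X]=0$ implies $\mathbb E[\psi(U)e^{is'U}]\,\mathbb Ee^{is'\eta}=0$. The first factor vanishes near zero and is entire, so it vanishes everywhere. Hence $\psi(U)=0$ almost surely. ∎

### Proof of Theorem 2

Let $\nu$ be the law of $U$. Define the sub-probability measures

$$P_d=\Pr((U,X)\in\cdot\,,D=d),\qquad \tilde P_d=\Pr((\tilde U,X)\in\cdot\,,D=d),$$

and let $\nu_d,\tilde\nu_d$ be their marginals on the type space. Write $P_d(du,dx)=\nu(du)G_d(u,dx)$, and define $\tilde G_d$ likewise. By (M1), for almost every $u$,

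$$G_0(u)+G_1(u)=F_u=\tilde G_0(u)+\tilde G_1(u).$$

By (M2), there are Borel sets $A_d,B_d$ carrying $\nu_d,\tilde\nu_d$ and Borel bijections $T_d:A_d\to B_d$ such that

$$(u,x)\mapsto(T_du,x)\ \text{ carries } P_d \text{ to } \tilde P_d. \tag{A.1}$$

Let $S=\{u:G_1(u)\ne\tilde G_1(u)\}$, a Borel set, and let $C$ be its complement. We must show that $\nu(S)=0$. Suppose otherwise.

**Step 1: removing the types in $C$.** For a set $E$ of types, write $P_d|_E$ for the restriction to $\{u\in E\}$. We have $P_d|_C=\tilde P_d|_C$ for both $d$.

Fix $d$ and write $T=T_d$. Put $E_0=S\cap A_d$ and, for $n\ge1$,

$$E_n=\{u\in E_{n-1}:T^nu\in C\cap A_d\},\qquad R_n=\{u\in E_{n-1}:T^nu\in S\}.$$

Using (A.1) and $P_d|_C=\tilde P_d|_C$ alternately, induction on $n$ shows that, for every Borel $E\subset E_{n-1}$,

$$(u,x)\mapsto(T^nu,x)\ \text{ carries } P_d|_E \text{ to } \tilde P_d|_{T^nE}. \tag{A.2}$$

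Points of $E_{n-1}$ outside $E_n\cup R_n$ are sent into $C\setminus A_d$. That set is null for $\nu_d$, and hence for $\tilde\nu_d$, so these points form a $\nu_d$-null set.

The sets $T^nE_n$, $n\ge1$, are disjoint. Indeed, $T^nu=T^mu'$ with $u\in E_n$, $u'\in E_m$ and $n>m$ would give $T^{n-m}u=u'\in S$, although $T^{n-m}u\in C$. By (A.2), $\tilde\nu_d(T^nE_n)=\nu_d(E_n)$. These masses are summable, so $\nu_d(E_n)\to0$. Hence the disjoint sets $R_n$ cover $S$ up to a $\nu_d$-null set.

Define $T^*=T^n$ on $R_n$. The argument just given also shows that $T^*$ is one-to-one. By (A.2), it carries $P_d|_S$ to the restriction of $\tilde P_d$ to a subset of $S$. Since $P_d|_S$ and $\tilde P_d|_S$ have the same total mass, it carries $P_d|_S$ to $\tilde P_d|_S$.

Now restrict all measures to $S$, divide by $\nu(S)$, and replace $T_d$ by $T^*$ for each $d$. The kernels are unchanged and (A.1) still holds. Condition (M4) is inherited, and so is (M3), by extending $\psi$ by zero. Redefine the random variables so that $(U,X,D)$ has the new law and $\tilde U=T_DU$. We may therefore assume that $G_1(u)\ne\tilde G_1(u)$ for almost every $u$.

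**Step 2: the graph.** By (A.1), for $\nu_d$-almost every $u$,

$$G_d(u)\ \text{ and }\ \tilde G_d(T_du)\ \text{ are nonzero and proportional}. \tag{A.3}$$

Shrink $A_d$ so that (A.3) holds throughout it, and put $B_d=T_dA_d$. Then $\nu|_{A_d}$ is equivalent to $\nu_d$, and $\nu|_{B_d}$ is equivalent to $\tilde\nu_d$. So the four partial maps $T_d,T_d^{-1}$ preserve $\nu$-null sets.

Every null set is thus contained in a null set that is closed under these maps, and which can be deleted. We may therefore treat statements holding for almost every type as holding for all types. In particular, $G_d=0$ off $A_d$ and $\tilde G_d=0$ off $B_d$.

Give each type $u$ two vertices, $(u,L)$ and $(u,R)$, both with label $u$. For each $d$ and each $u\in A_d$, join $(u,L)$ to $(T_du,R)$. Every vertex has one or two edges, since $F_u\neq0$. For a left vertex, (A.3) gives

$$F_u=\sum_{d:\,u\in A_d}G_d(u)\le c\sum_{d:\,u\in A_d}F_{T_du}$$

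with a finite $c$ depending on $u$. For a right vertex, the same holds with $\tilde G_d$, $B_d$ and $T_d^{-1}$. Thus the law $F$ at any vertex is dominated by a multiple of the sum of the laws at its neighbours.

**Step 3: every component has a label that occurs once.** On $Z=\{u\in A_d:T_du=u\}$, (A.1) gives $P_d|_Z=\tilde P_d|_Z$. So $G_1=\tilde G_1$ almost everywhere on $Z$, and $Z$ is null by Step 1. After deleting it, neighbouring vertices have different labels.

By Step 2 and (M4), every vertex now has a neighbour with a strictly higher label. Hence no component is finite. Moreover, once the labels rise along a path, they continue to rise. Each component is therefore one of the following:

- (a) a one-sided path whose labels increase strictly from its endpoint;
- (b) a two-sided path whose labels increase strictly in both directions from one vertex;
- (c) a two-sided path with strictly monotone labels.

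In each case some label occurs exactly once in the component. In (a) and (b) the lowest label does, and in (c) every label does.

**Step 4: both copies of a type lie in the same component.** We select one vertex from each component. In cases (a) and (b), select the lowest. In case (c), take the first coordinate of $\theta$ that is not constant on the component. This coordinate is weakly monotone along the path. Take the first rational $r$, in a fixed enumeration, such that the coordinate is at most $r$ at one vertex and exceeds $r$ at another. Select the lowest vertex at which it exceeds $r$.

Let $\kappa(z)$ be the vertex selected from the component of $z$. The map $\kappa$ is Borel, because countably many Borel partial maps list the vertices of each component, and the selection involves only countably many comparisons.

The vertices $(U,L)$ and $(\tilde U,R)$ are almost surely adjacent, so $\kappa(U,L)=\kappa(\tilde U,R)$. For any Borel set $B$ of vertices, (M1) gives

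$$\Pr(\kappa(U,L)\in B\mid X)=\Pr(\kappa(\tilde U,R)\in B\mid X)=\Pr(\kappa(U,R)\in B\mid X).$$

By (M3), $1\{\kappa(u,L)\in B\}=1\{\kappa(u,R)\in B\}$ for almost every $u$. Letting $B$ range over a countable family that separates points gives $\kappa(u,L)=\kappa(u,R)$ almost everywhere.

Delete the exceptional null set as in Step 2, which removes whole components. In every remaining component, each label occurs twice. This contradicts Step 3, so $\nu(S)=0$. ∎

### Proof of Theorem 1

Take a competing structure, marked by tildes, with the same observed law. By Lemma 1, both structures give the same law of $(V,X,D)$. On a probability space carrying this vector, define

$$U=(g^D)^{-1}(V),\qquad \tilde U=(\tilde g^D)^{-1}(V).$$

Then $(U,X,D)$ has its law under the true structure, and $(\tilde U,X,D)$ has its law under the competing one. Condition (M2) holds with $T_d=(\tilde g^d)^{-1}\circ g^d$. Conditions (M1) and (M3) follow from Lemma 1.

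For (M4), let $\theta$ be the linear map that selects the block in Assumption 3 and multiplies its coordinates by the signs $s_k$. It is one-to-one on a set of types of probability one. Suppose that $v\prec u$ and $w\prec u$. For small $\delta>0$, the linear function $\ell=\sum_k\delta^{k}\theta_k$ satisfies $\ell(u)>\max\{\ell(v),\ell(w)\}$. By Hölder's inequality, $0<\mathbb Ee^{t\ell(\eta)}<\infty$ for all $t>0$. If $F_u\le c(F_v+F_w)$, integrating $e^{t\ell(x)}$ gives

$$e^{t\ell(u)}\le c\,\big(e^{t\ell(v)}+e^{t\ell(w)}\big)\quad\text{for all }t>0,$$

which is false for large $t$. So (M4) holds, and Theorem 2 proves (i).

By (i), $(T_dU,X)$ and $(U,X)$ have the same law in arm $d$. So $T_d$ is a symmetry, and $\tilde g^d\circ T_d=g^d$ in that arm. Conversely, suppose that $\tilde g^d\circ\sigma_d=g^d$ in arm $d$ for symmetries $\sigma_d$. Keep the true law of $(U,\eta,\varepsilon^0,\varepsilon^1,D)$ and replace $g^d$ by $\tilde g^d$. In arm $d$, the pair $(\tilde g^d(U),X)$ has the same law as $(\tilde g^d(\sigma_dU),X)=(g^d(U),X)$. The observed law is therefore unchanged, which proves (ii).

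If $\sigma$ is a symmetry of arm $d$, then almost every type $u$ in that arm has the same conditional law of $X$ there as $\sigma(u)$. Relevance forces $\sigma(u)=u$, so $g^d$ is identified in that arm. Under overlap, the law of $U$ in each arm is equivalent to its unconditional law, so $g^0$ and $g^1$ are identified almost everywhere. Together with (i) and the laws of $\varepsilon^0$ and $\varepsilon^1$, this proves (iii). ∎

### Proof of Proposition 1

Construct $U,\tilde U,T_d$ as in the proof of Theorem 1. Conditions (M1)–(M3) hold. Order the types by $\theta(u)=u_1$. Both $T_0$ and $T_1$ are then strictly increasing. Form the graph as in Step 2 of the proof of Theorem 2, without performing Step 1.

A component with a double edge has just two vertices. In any other component, number the left labels $u_j$ and the right labels $v_j$ consecutively, so that $v_j=T_1u_j$ and $v_j=T_0u_{j+1}$ whenever those edges are present. As far as the vertices exist,

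$$u_j\prec u_{j+1}\iff v_j\prec v_{j+1}\iff u_{j+1}\prec u_{j+2}.$$

So the component is a path, and its two sequences of labels are strictly monotone in the same direction.

If a component has only one left vertex, select it. Otherwise apply the rule for case (c) to its left vertices. The argument of Step 4 then shows that, after deleting a null set, each component has the same set of left and right labels. In a double-edge component, the two labels are therefore equal.

In a path, we have two enumerations of one set by intervals of integers, in the same order. They differ by a shift, so $v_j=u_{j+k}$ for some integer $k$. Every edge thus leads from a left label $u_j$ to $u_{j+k}$ or to $u_{j+k-1}$. The integers $k$ and $k-1$ cannot have opposite signs. Hence, within a component, either no edge lowers the label or no edge raises it.

Let $S^+$ be the Borel set of labels of components in which no edge lowers the label. Almost surely, $U\in S^+$ if and only if $\tilde U\in S^+$. Since $U$ and $\tilde U$ have the same law,

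$$\mathbb E[(\tilde U_1-U_1)1\{U\in S^+\}]=0.$$

The integrand is nonnegative, so it vanishes almost surely. The same argument, with the sign reversed, applies outside $S^+$. Thus $\tilde U=U$ almost surely, which gives both claims. ∎

### Proof of Proposition 2

Fix $d=(d',d_t)$ and condition on $D^{t-1}=d'$. Then $(Y_{t-1},D_t,Y_t)$ satisfies Assumptions 1–3, with type $g_{t-1}^{d'}(U)$, where $g_0$ is the identity. Theorem 1(iii) identifies $g_t^d\circ(g_{t-1}^{d'})^{-1}$ almost everywhere under the law of $g_{t-1}^{d'}(U)$ given $D^t=d$. Every path has positive probability given $U$, so this law is equivalent to the unconditional law of $g_{t-1}^{d'}(U)$. The law of $U$ is identified by Lemma 1, and the result follows by composition and induction on $t$. ∎

### Proof of Proposition 3

(i) For every $s$, $\mathbb E|\varphi_{\hat P}(s)-\varphi_{P_{\Pi_0}}(s)|^2\le1/N$. So $\mathbb E\rho(\hat P,P_{\Pi_0})^2\le1/N$, and Markov's inequality gives the claim.

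(ii) We first check that $\Theta$ is weakly compact. It is tight by the moment bounds. Those bounds and the independence restrictions pass to weak limits, and so do the zero means, by uniform integrability. The Lipschitz conditions are closed inequalities between pairs of support points. They also pass to limits, because every support point of a weak limit is a limit of support points.

The maps $\Pi\mapsto P_\Pi$ and $\Pi\mapsto Q_\Pi$ are weakly continuous, and so is $\rho$. In particular, $\hat\Pi$ exists. Fix $\delta>0$. On the compact set $\{\Pi:d_{BL}(Q_\Pi,Q_{\Pi_0})\ge\delta\}$, the function $\rho(P_\Pi,P_{\Pi_0})$ is positive by Theorem 1(iii), and hence bounded away from zero. But every $\Pi\in\hat\Theta\cup\{\hat\Pi\}$ satisfies

$$\rho(P_\Pi,P_{\Pi_0})\le2\rho(\hat P,P_{\Pi_0})+(\alpha N)^{-1/2}\xrightarrow{p}0 .$$

The claim follows. ∎

### Proof of Proposition 4

Throughout, the posttreatment shocks are independent standard normals. In (i)–(iii), type $j$ has probability $p_j$ and $U=(a_j,a_j)$, with the $a_j$ distinct. Let $\Phi_j=\Pr(\text{type }j,\ X\in\cdot)$. A selection rule is a decomposition of each $\Phi_j$ into nonnegative measures, one for each arm. Any relabelling within arms that preserves the totals $\Phi_j$, with the outcome functions relabelled accordingly, gives a structure with the same observed law. Unless stated otherwise, the true posttreatment signal of type $j$ is $(m_j,m_j)$ in every arm, with the $m_j$ distinct.

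(i) Take three types, with indices modulo 3. Choose the $a_j$ close together and the $p_j$ distinct and close to $1/3$. Since the log densities are Lipschitz, we can arrange that $2/3\le d\Phi_j/d\Phi_k\le3/2$ for all $j,k$. Put

$$\Phi_j^1=\tfrac12(\Phi_j+\Phi_{j+1}-\Phi_{j+2}),\qquad \Phi_j^0=\tfrac12(\Phi_j-\Phi_{j+1}+\Phi_{j+2}).$$

These measures sum to $\Phi_j$, each is at least $\Phi_j/12$, and $\Phi_{j+1}^0=\Phi_j^1$. The $\Phi_j$ are linearly independent by Lemma 1, so relevance holds.

Relabel treated type $j$ as $j+1$, and untreated type $j+1$ as $j$. The new total for type $j$ is $\Phi_{j-1}^1+\Phi_{j+1}^0=\Phi_j^0+\Phi_j^1=\Phi_j$. The average effect changes from zero to $\sum_jm_j(p_{j+1}-p_{j-1})$, which is nonzero for suitable $m_j$.

(ii) Take two types with $p_1\ne p_2$, and Gaussian $\eta$. Split $\frac12\min(\Phi_1,\Phi_2)$ into two nonproportional measures $\Lambda'$ and $\Lambda''$. Arm 0 receives $\Lambda'$ from type 1 and $\Lambda''$ from type 2. Arm 1 receives $\Lambda''$ from type 1 and $\Lambda'$ from type 2. Arm 2 receives the rest. Relevance holds in arm 2 because its two measures are within a factor of two of $\Phi_1$ and $\Phi_2$, whose density ratio is unbounded.

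Exchanging the labels in arms 0 and 1 preserves both totals. It changes the average effect of arm 0 relative to arm 2 from zero to $(p_1-p_2)(m_2-m_1)\neq0$.

(iii) In both structures of (ii), merge arms 1 and 2 into a single treated arm with $g^1\equiv0$. The observed laws still agree, and relevance holds as before. The two values of $\mathbb EY^0$ differ, while $\mathbb E[(1-D)Y^0]$ is observed. So the average effects and the effects on the treated differ.

(iv) Let $B,B'$ be independent nondegenerate signs with $\mathbb EB'\ne0$, and let $\zeta$ be an independent standard normal. Put

$$X=B+2B'+\zeta,\qquad D=1\{B=B'\},\qquad Y=(B,B)+\varepsilon^D.$$

In one structure, the latent characteristic is $B$, the pretreatment shock is $2B'+\zeta$ after centring, and the treatment has no effect. In the other, the latent characteristic is $B'$, the pretreatment shock is $B+\zeta$ after centring, and $\tilde g^1=(B',B')=-\tilde g^0$. Its average effect is $2\,\mathbb EB'\ne0$ for each outcome. Both structures have thin tails and overlap. Relevance holds because $X=3B+\zeta$ in arm 1 and $X=-B+\zeta$ in arm 0. ∎
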